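# Global convergence of homogeneous pursuit in the β-model

Claude

*Autonomous unpublished manuscript*

## Abstract

In many networks most nodes form links at a common rate, while a few are much more or much less active. The Homogeneous Pursuit (HP) algorithm of Shang, Chen and Wen (2026) fits this structure by $\ell_0$-constrained maximum likelihood in the β-model. Their convergence theorem assumes that the true active set has already been found, and its bound contains a term that does not vanish with the iterations. We remove both defects for the same algorithm. We find the sharp signal threshold for support identification from the default start, and a second, larger sharp threshold for identification from every start. Above these thresholds the iterates converge to the global constrained maximum likelihood estimator, with an explicit contraction coefficient that cannot be improved. For bounded parameters the error bound falls from about $s^{3/2}/\sqrt n$ to $\sqrt{s/n}$. We then give an algorithm that converges geometrically to the optimal likelihood on every graph for which the estimator exists, with a coefficient that does not involve the edge density. It attains the minimax estimation rate adaptively, with no condition on signal strength.

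**Keywords:** β-model; sparse networks; $\ell_0$-constrained likelihood; global convergence; minimax rate

## 1 Introduction

Network data record which pairs of units interact, and one of the first questions asked of such data is which units behave differently from the rest. The model of Erdős and Rényi (1959) cannot answer it, since it treats all nodes alike. The β-model gives each of the $n$ nodes its own parameter. Chatterjee, Diaconis and Sly (2011) proved consistency of its maximum likelihood estimator (MLE) and gave a fixed-point algorithm whose rate bound depends on the size of the parameters. Shao et al. (2021) and Feng et al. (2026) estimate all $n$ parameters in sparse networks.

Between these models lie those in which only $s$ nodes depart from a common baseline. Chen, Kato and Leng (2021) treated nonnegative departures. They proved a monotonicity lemma, asymptotic normality for a known support, support recovery under a minimum signal condition, and excess risk bounds. Stein and Leng (2020) bounded the error of an $\ell_1$-penalized estimator when $s=o(\rho\sqrt{n/\log n})$, where $\rho$ is a lower bound on the edge probabilities. Mukherjee, Mukherjee and Sen (2018) studied detection in a related model. Shang, Chen and Wen (2026), cited below as SCW, allowed departures of both signs and proposed the HP algorithm. Their main result, Theorem 3.1 with Corollary 3.2, leaves two problems.

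1. **Computation.** The theorem assumes that the iteration has identified the support. SCW leave open when this happens and how it depends on the initialization. The contraction coefficient is unspecified, and an additive remainder prevents the bound from showing convergence. General theory for hard thresholding (Jain, Tewari and Kar, 2014) does not settle the matter, because it enlarges the sparsity level.
2. **Estimation.** The error bound is $s^{3/2}/\sqrt n$ up to logarithms. It needs nearly bounded parameters, and it says nothing when some effects are too weak to be identified.

This paper makes the following contributions.

1. We answer the question of SCW with two sharp thresholds. We prove convergence to the global optimum with no remainder, determine the contraction coefficient, and reduce the error bound by a factor $s$ (Theorems 3.1 and 3.3, Corollary 3.2). Expected degrees may grow only slightly faster than $\log n$, and the node effects may be unbounded.
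2. These results show that HP is slow on sparse networks and can stop at a wrong support. We give an algorithm with neither weakness. Its convergence theorem is deterministic (Theorem 3.4), and its output is minimax rate optimal even when the support cannot be recovered (Theorem 3.5).

Section 2 describes the model and the algorithms, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the appendices.

## 2 Model and Methodology

### 2.1 Model setting

Write $\sigma(t)=e^t/(1+e^t)$, $v=\sigma'=\sigma(1-\sigma)$ and $n'=n-1$. In the β-model, nodes $i<j$ are joined independently with probability $\sigma(\beta_i+\beta_j)$. With degrees $d_i$, the negative log-likelihood and its gradient are
$$\ell_n(\beta)=-\sum_i d_i\beta_i+\sum_{i<j}\log(1+e^{\beta_i+\beta_j}),\qquad G_i(\beta)=\sum_{k\ne i}\sigma(\beta_i+\beta_k)-d_i .$$
For $n\ge3$, $\ell_n$ is strictly convex. Given $1\le s\le n-2$, the HP problem is
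$$\min_{\beta,\beta_0}\ \ell_n(\beta)\quad\text{subject to}\quad\|\beta-\beta_0\mathbf 1\|_0\le s.\tag{1}$$
Let $V(A)$ be the space of vectors that are constant outside $A$, and write $\beta_0$ for that constant. The feasible set of (1) is the union of the $V(A)$ with $|A|=s$. The minimizer of $\ell_n$ on $V(A)$, when it exists, is denoted by $\hat\beta(A)$.

We measure the total amount of heterogeneity by
$$\alpha=\frac{s}{n'},\qquad \omega(x)=\frac1{n'}\sum_i\big(e^{|x_i|}-1\big),$$
where $x$ is a vector or subvector of node effects. Part (b) of the next lemma says that, seen from one node, all the other effects act as a single shift of size at most $\omega(x)$, whatever the edge density.

**Lemma 1.** *Let $t\in\mathbb R$.*

*(a) For real $x$,*
$$e^{-|x|}\le \frac{v(t+x)}{v(t)}\le e^{|x|},\qquad 1-e^{-|x|}\le\frac{|\sigma(t+x)-\sigma(t)|}{v(t)}\le e^{|x|}-1 .$$
*In particular, if $|p-\sigma(t)|\le\kappa v(t)$ with $\kappa\le1/2$, then $0<p<1$ and $|\operatorname{logit}p-t|\le-\log(1-\kappa)\le2\kappa$.*

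*(b) For $x\in\mathbb R^n$ and a node $j$, define $h$ by $\frac1{n'}\sum_{k\ne j}\sigma(t+x_k)=\sigma(t+h)$. Then*
$$e^{|h|}\le\frac1{n'}\sum_{k\ne j}e^{|x_k|}\le1+\omega(x),\qquad\frac1{n'}\sum_{k\ne j}v(t+x_k)\le v(t+h).$$

### 2.2 Algorithms with fixed sparsity level

We first recall the algorithm of SCW. For $N=n-|A|$, put
$$p_A(\beta)=\frac{\sum_{j\notin A}d_j-\sum_{i\in A}d_i+\sum_{i,j\in A,\ i\ne j}\sigma(\beta_i+\beta_j)}{N(N-1)} .$$

> **Algorithm 1** (HP). Start from $(\beta^0,\beta_0^0)\in\mathbb R^n\times\mathbb R$. For $m=0,1,\dots$:
> 1. Compute $u^m=\beta^m-\frac2{n'}G(\beta^m)$ and the scores $D_j^m=|u_j^m-\beta_0^m|$.
> 2. Let $A^{m+1}$ consist of $s$ nodes with the largest scores.
> 3. Set $\beta^{m+1}_j=u^m_j$ on $A^{m+1}$, and $\beta^{m+1}_j=\beta_0^m$ elsewhere.
> 4. Set $\beta_0^{m+1}=\frac12\operatorname{logit}p_{A^{m+1}}(\beta^{m+1})$.

We break ties arbitrarily and omit the stopping rule. The *default start* is the Erdős–Rényi fit: $\beta_0^0$ and all $\beta^0_j$ equal $\tilde b=\frac12\operatorname{logit}\tilde q$, where $\tilde q=\sum_jd_j/(nn')$.

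For the new algorithm, label the nodes so that $d_1\ge\dots\ge d_n$. For $0\le k\le s$, the *window* $B_k$ consists of the first $k$ and the last $s-k$ nodes.

**Lemma 2.** *If $\beta$ is feasible for (1), its decreasing rearrangement lies in some $V(B_k)$ and has no larger value of $\ell_n$.*

This is a two-sided form of the monotonicity lemma of Chen, Kato and Leng (2021). The same reduction is classical for least trimmed squares estimation of location (Rousseeuw and Leroy, 1987).

On each window we match degrees on the logit scale. Let $\Psi_i(\beta)=\operatorname{logit}\{\frac1{n'}\sum_{k\ne i}\sigma(\beta_i+\beta_k)\}$. For $\beta\in V(A)$, let $\Psi_0(\beta)$ be its common value outside $A$.

> **Algorithm 2** (logit HP). For each window $A$, put $l_i=\operatorname{logit}(d_i/n')$ for $i\in A$ and $l_0=\operatorname{logit}\{\sum_{j\notin A}d_j/(Nn')\}$. Discard $A$ if one of these is infinite. Otherwise:
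> 1. Start from $\beta_0=l_0/2$ and $\beta_i=l_i-l_0/2$, $i\in A$.
> 2. Repeat the following sweep $m$ times. First set $\beta_0\leftarrow\beta_0+\frac12\{l_0-\Psi_0(\beta)\}$. Then, with the new baseline, set $\beta_i\leftarrow\beta_i+l_i-\Psi_i(\beta)$ simultaneously for $i\in A$.
>
> Call the result $\beta^{A,m}\in V(A)$. Return the $\beta^{A,m}$ with the smallest $\ell_n$, denoted by $\check\beta^m(s)$.

The sweep is a logit-scale variant of the iteration of Chatterjee, Diaconis and Sly (2011), and our analysis uses their idea of bounding the row sums of the Jacobian. Once the degrees are sorted, one sweep over all windows costs $O(s^3)$ operations.

### 2.3 Algorithm with tuned sparsity level

If $s$ is only an upper bound on the sparsity, we return $\check\beta^m(\hat k)$, where
$$\hat k\in\arg\min_{1\le k\le s}\ \big\{\ell_n(\check\beta^m(k))+Kk\log(n/k)\big\}\tag{2}$$
and $K$ is a constant. Penalties of this form come from Gaussian model selection (Birgé and Massart, 2001).

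## 3 Theoretical properties

Let the true parameter be $\beta^*=\beta_0^*\mathbf 1+\theta$, where $\theta$ has support $A^*$ of size $1\le s^*\le s$. All quantities may depend on $n$. Put
$$q_0=\sigma(2\beta_0^*),\quad q_i=\sigma(2\beta_0^*+\theta_i),\quad v_i=q_i(1-q_i),\quad v_{\min}=\min_{0\le i\le n}v_i,\quad\omega^*=\omega(\theta).$$
The signal strength is $g=\min_{i\in A^*}|q_i-q_0|$. Errors are measured in the information norm
$$\|x\|_v^2=n\sum_{i=1}^nv_ix_i^2\ \ge\ nv_{\min}\|x\|_2^2 .$$
The letters $c,C$ denote positive absolute constants that may change from line to line.

**Condition 3.1.** $nv_{\min}/\log n\to\infty$, $s/n\to0$ and $\omega^*\to0$.

**Condition 3.2.** $s=s^*$ and $\omega^*=o(g)$.

For bounded $\theta$, Condition 3.1 asks only that $nv_0\gg\log n$ and $s=o(n)$. The requirement $\omega^*\to0$ also admits $o(n^{1-a})$ effects of size $a\log n$. Condition 3.2 is used only for Algorithm 1. For bounded effects of comparable size it amounts to $s=s^*=o(nv_0)$.

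### 3.1 Main results

The two thresholds are
$$g_{\rm def}=\sqrt{\frac{2v_0}{n}}\Big(\sqrt{\log s}+\sqrt{\log n}\Big),\qquad g_{\rm all}=\sqrt{\frac{2v_0}{n}}\Big(\sqrt{\log s}+\frac{\sqrt{\log n}}{2v_0}\Big).$$
Since $v_0\le1/4$, we have $g_{\rm all}\ge\frac32g_{\rm def}$.

**Theorem 3.1.** *Assume Conditions 3.1 and 3.2, and let $g\ge(1+\eta)g_{\rm def}$ for a fixed $\eta>0$. There is a sequence $\zeta=1-(2-o(1))v_{\min}$ such that the following hold with probability tending to one.*

*(i) Problem (1) has a unique solution $\hat\beta$, and $\hat\beta=\hat\beta(A^*)$.*

*(ii) From the default start, Algorithm 1 satisfies, with $m_0=1$,*
$$A^m=A^*\quad\text{and}\quad\|\beta^{m+1}-\hat\beta\|_\infty\le\zeta^{m-m_0}\|\beta^{m_0}-\hat\beta\|_\infty\qquad\text{for all }m\ge m_0.\tag{3}$$

*(iii) If moreover $g\ge(1+\eta)g_{\rm all}$ and $s=o(nv_{\min})$, then, simultaneously for all starts, Algorithm 1 is well defined and (3) holds with a finite $m_0$ depending on the start.*

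*If $\|\theta\|_\infty=O(1)$, then (3) also holds in the $\ell_2$ norm, with an extra factor $1+o(1)$ that does not depend on $m$.*

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, $\|\hat\beta-\beta^*\|_v^2=O_p(s)$. If $\|\theta\|_\infty=O(1)$, the iterates from the default start satisfy, for $m\ge1$,*
$$\|\beta^{m+1}-\beta^*\|_2\le(1+o(1))\,\zeta^{m-1}\|\beta^1-\hat\beta\|_2+O_p\Big(\sqrt{\frac{s}{nv_0}}\Big).$$

Theorem 3.1 of SCW assumes the support identification that (3) proves. It also adds a remainder of order $o(1)\,s^{3/2}(\log s)^6/\sqrt n$, which is absent here. If identification is simply assumed from some time on, Proposition B.3 gives contraction to $\hat\beta(A^*)$ from the default start under Condition 3.1 alone.

**Remark 3.1.** SCW assume both $O(n^{2-\rho})$ edges and a bounded $\beta^*$. Under the model these are incompatible with probability tending to one. A setting that accommodates either has bounded $\theta$, $v_0\ge n^{-1/2+c}$ and, as in their Condition 3.2, $s=O(\sqrt n)$. There their signal Condition 3.4 implies $g\gg\sqrt{v_0s\log n/n}$. This implies $\omega^*=o(g)$ and exceeds $g_{\rm def}$ by more than a factor $\sqrt s$.

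The next theorem shows that neither threshold can be lowered, and that $\zeta$ cannot be improved.

**Theorem 3.3.** *Let $q_0\le1/2$, $nv_0/\log n\to\infty$ and $s=s^*=o(nv_0)$. Let the nonzero $\theta_i$ be equal and positive, and fix $\eta\in(0,1/5)$.*

*(i) If $g\le(1-\eta)g_{\rm def}$, then with probability tending to one the default start gives $A^m\ne A^*$ for every $m\ge1$.*

*(ii) If $(1+\eta)g_{\rm def}\le g\le(1-\eta)g_{\rm all}$, then with probability tending to one Algorithm 1 has a fixed point whose active set is not $A^*$.*

*(iii) If $g\ge(1+\eta)g_{\rm def}$ and $g=o(v_0)$, then from the default start*
$$\sup_{m\ge0}\left|\frac{\|\beta^m-\hat\beta\|_\infty}{\|\beta^0-\hat\beta\|_\infty}-(1-2v_0)^m\right|\to0\quad\text{in probability.}$$

In this family, success therefore depends on the start when $g$ lies between the two thresholds. If $v_0\ll(\log n/n)^{1/3}$, no bounded effect reaches $g_{\rm all}$. Part (iii) shows that no constant coefficient below one is possible when $v_0\to0$, since halving the error takes order $1/v_0$ iterations.

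The form of $g_{\rm def}$ is familiar from the Gaussian sequence model (Butucea et al., 2018). The factor $1/(2v_0)$ in $g_{\rm all}$ is the ratio of the curvature $n'/2$ assumed by the gradient step to the true curvature $n'v_0$. That short steps create additional fixed points of hard thresholding is known in general (Beck and Eldar, 2013; Cartis and Thompson, 2015).

### 3.2 Convergence and tuning without a signal condition

The guarantee for Algorithm 2 involves no probability model.

**Theorem 3.4.** *Take any simple graph on $n\ge3$ nodes and any $1\le s\le n-2$. If $A$ is a window for which $\hat\beta(A)$ exists, put*
$$\hat\omega=\omega\big(\hat\beta(A)-\hat\beta_0(A)\mathbf 1\big),\qquad R=\tfrac32\log(1+\hat\omega),\qquad\zeta_A=1-\frac{(1-\alpha)^2}{(1+\hat\omega)^8}\le2\alpha+8\hat\omega .$$
*Then $A$ is not discarded, and*
$$\|\beta^{A,m}-\hat\beta(A)\|_\infty\le R\,\zeta_A^m\qquad\text{for all }m\ge0 .$$
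*If (1) has a solution, then $\hat\beta(A)$ is a solution for some window $A$, and for this window*
$$0\le\ell_n(\check\beta^m(s))-\ell_n(\hat\beta(A))\le\tfrac14n^2R^2\zeta_A^{2m}.$$

The coefficient depends only on $s/n'$ and the fitted contrasts, and not on the baseline. Under the model it tends to zero.

**Theorem 3.5.** *Assume only Condition 3.1. There are absolute constants $C_0,K_0$ such that, for $\zeta_*=C_0(\alpha+\omega^*)$ and any fixed $K\ge K_0$, statements (i) and (ii) hold with probability tending to one.*

*(i) Problem (1) has a solution, and every window at every sparsity level $k\le s$ has $\zeta_A\le\zeta_*$.*

*(ii) For all $m\ge\log n/\log(1/\zeta_*)$,*
$$\|\check\beta^m(s)-\beta^*\|_v^2\le Cs\log\frac ns,\qquad\|\check\beta^m(\hat k)-\beta^*\|_v^2\le CKs^*\log\frac n{s^*}.$$

*(iii) Conversely, fix $\beta_0^*$ and $s$ with $nv_0/\log n\to\infty$ and $s/n\to0$. For every estimator $\bar\beta$ there are parameters with $s^*=s$, satisfying Condition 3.1, for which $P\{\|\bar\beta-\beta^*\|_v^2\ge cs\log(n/s)\}\ge1/2$ for all large $n$.*

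Thus $\lceil\log n\rceil$ sweeps suffice for large $n$. If $\alpha+\omega^*\le n^{-a}$ for a fixed $a>0$, a bounded number suffices.

## 4 Conclusion and Discussion

We have determined when the HP iteration finds the true support, how this depends on its start, and how fast it then converges. Matching degrees on the logit scale over $s+1$ candidate supports removes the dependence on signal strength and edge density, at a higher cost per iteration.

Some limits remain. Theorem 3.1(iii) does not bound $m_0$, and we do not claim that Condition 3.2 is necessary. The statistical results need expected degrees of larger order than $\log n$ and $\omega^*\to0$. Outside this range, which includes most simulation designs of SCW, only Theorem 3.4 applies. Finally, criterion (2) is designed for estimation, and we have not examined the selection consistency of the criterion GIC\* of SCW.

## References

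Beck, A. and Eldar, Y. C. (2013). Sparsity constrained nonlinear optimization: optimality conditions and algorithms. *SIAM J. Optim.* 23, 1480–1509.

Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* 3, 203–268.

Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Ann. Statist.* 46, 1837–1875.

Cartis, C. and Thompson, A. (2015). A new and improved quantitative recovery analysis for iterative hard thresholding algorithms in compressed sensing. *IEEE Trans. Inform. Theory* 61. arXiv:1309.5406.

Chatterjee, S., Diaconis, P. and Sly, A. (2011). Random graphs with a given degree sequence. *Ann. Appl. Probab.* 21, 1400–1435.

Chen, M., Kato, K. and Leng, C. (2021). Analysis of networks via the sparse β-model. *J. R. Stat. Soc. B* 83, 887–910.

Erdős, P. and Rényi, A. (1959). On random graphs I. *Publ. Math. Debrecen* 6, 290–297.

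Feng, Q., Jin, J., Tian, Y. and Yan, T. (2026). Subgraph counting estimation for the β-model in sparse networks. arXiv:2607.05273.

Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. arXiv:1410.5137.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.

Mukherjee, R., Mukherjee, S. and Sen, S. (2018). Detection thresholds for the β-model on sparse graphs. *Ann. Statist.* 46, 1288–1317.

Rousseeuw, P. J. and Leroy, A. M. (1987). *Robust Regression and Outlier Detection*. Wiley.

Shang, E., Chen, S. and Wen, C. (2026). Homogeneous pursuit in β model. arXiv:2611.17609.

Shao, M., Zhang, Y., Wang, Q., Zhang, Y., Luo, J. and Yan, T. (2021). L-2 regularized maximum likelihood for β-model in large and sparse networks. arXiv:2110.11856.

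Stein, S. and Leng, C. (2020). A sparse beta regression model for network analysis. arXiv:2010.13604, version of March 2022.

## A Proofs of main results

We use Propositions B.1–B.5, whose proofs rely only on Lemma 1 and the following notation. Put
$$\tilde v=\tilde q(1-\tilde q),\qquad r_j=\frac{d_j}{n'}-\tilde q,\qquad z_j=\operatorname{logit}\frac{d_j}{n'}-2\tilde b,\qquad\nu=\min_jv(2\tilde b+z_j).$$
Then $\sum_jr_j=0$, and $\nu\le\tilde v$ by concavity of $p(1-p)$. The deterministic propositions assume:

**(D)** $0<d_j<n'$ for all $j$, $\alpha\le1/50$, and $\max_{|A|\le s}\omega(z_A)\le\bar\omega$ for some $0<\bar\omega\le1/50$.

We write $\varepsilon=10\bar\omega$. Under the model, put
$$\xi_i=d_i-\mathbb Ed_i,\qquad\tau=\sqrt{\frac{2\log n}{nv_0}},\qquad\tau_s=\sqrt{\frac{2\log s}{nv_0}} .$$
Then $\tau\to0$, $g_{\rm def}=v_0(\tau_s+\tau)$ and $g_{\rm all}=v_0\tau_s+\tau/2$.

### A.1 Proof of Theorem 3.1

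Work on the event of Proposition B.4, and let $\eta'=\eta/(1+\eta)$. Since $g-g_{\rm def}\ge\eta'g$, we have $\varepsilon=o(g)$ and
$$\min_{i\in A^*}|r_i|\ge v_0\tau+(\eta'-o(1))g,\qquad\max_{j\notin A^*}|r_j|\le v_0\tau+o(g).\tag{4}$$

(i) By Proposition B.1, $\hat\beta(A)$ exists whenever $|A|=s$. Suppose $A\ne A^*$, and take $j\in A\setminus A^*$ and $i\in A^*\setminus A$. Put $\gamma=g/v_0\ge\tau$, $a=|z_j|+2\varepsilon$ and $a'=\min(|z_i|,3a)$. Proposition B.4(a) gives $a=o(1)$ and $a\le\tau+o(\gamma)$.

If $a'=3a$, then $a'-2\varepsilon\ge2a$. Otherwise $z_i=o(1)$, so Lemma 1(a) and (4) give $a'-2\varepsilon\ge\tau+(\eta'-o(1))\gamma\ge(1+\eta'-o(1))a$. In both cases $(a'-2\varepsilon)^2e^{-a'}>a^2e^a$ for large $n$. By Proposition B.1(b), exchanging $j$ for $i$ strictly lowers the restricted minimum of $\ell_n$. Hence only $A^*$ can be optimal, and strict convexity gives uniqueness.

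(ii) By Proposition B.2, all times are regular. Suppose $A^m\subseteq A^*$, which holds for $A^0=\emptyset$. Then (4) and (10) show that every node of $A^*$ has a larger score than every other node. So $A^{m+1}=A^*$.

(iii) Now $\alpha\le\nu/50$ for large $n$, so from any start all sufficiently late times are regular. Since $\tau\le2g$, Proposition B.4 gives
$$2\min_{i\in A^*}|r_i|-\max_{j\notin A^*}|z_j|\ge2(g-g_{\rm all})-o(g)>5\varepsilon .$$
By the first part of (10), $A^{m+1}=A^*$ at every regular time $m$.

In both (ii) and (iii), Proposition B.3 now gives (3) and its $\ell_2$ version, because $\nu=(1+o(1))v_{\min}$. ∎

### A.2 Proof of Corollary 3.2

Propositions B.1(a) and B.4(a) give $\|\hat\beta-\beta^*\|_\infty=o(1)$ with probability tending to one. Since $\ell_n(\hat\beta)\le\ell_n(\beta^*)$, Proposition B.5 gives $\|\hat\beta-\beta^*\|_v^2\le C(X_0+\sum_{i\in A^*}X_i)$. The right side has expectation $O(s)$. The second claim follows from Theorem 3.1 and the triangle inequality. ∎

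### A.3 Proof of Theorem 3.3

In all three cases $g\to0$. For $i\in A^*$,
$$e^{\theta_i}-1=\frac{g}{q_0(1-q_0-g)}\sim\frac g{v_0},\qquad(1-o(1))v_0\le v_i\le v_0+g .$$
So Conditions 3.1 and 3.2 hold.

*Extreme degrees.* We use Kolmogorov's lower bound (Ledoux and Talagrand, 1991, Lemma 8.1). It says that a sum of independent centred variables bounded by one, with variance $B^2$, exceeds $xB$ with probability at least $e^{-(1+o(1))x^2/2}$ when $x\to\infty$ and $x=o(B)$.

Let $U$ be either $A^*$ or a fixed set of $\lfloor n/\log n\rfloor$ nodes outside $A^*$, and let $v_U$ be the common value of $v_i$ on $U$. For $i\in U$ write $\xi_i=\xi_i'+\xi_i''$, where $\xi_i'$ is the centred number of edges to nodes outside $U\cup A^*$. The $\xi_i'$ are independent with variance $(1-o(1))nv_U$. They are also independent of the $\xi_i''$, whose variances are at most $2nv_U$. Thus $\xi''_i=O_p(\sqrt{nv_U})$ at the index where $\xi_i'$ is largest or smallest. For either sign,
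$$\max_{i\in U}(\pm\xi_i)\ge\sqrt{2nv_U\log|U|}-o_p\big(\sqrt{nv_U\log n}\big).$$
This follows from Kolmogorov's bound along subsequences with $|U|\to\infty$, and from Chebyshev's inequality along those with $|U|$ bounded.

In cases (i) and (ii), $\omega^*=o(\tau)$. By Proposition B.4(a) there are therefore nodes $j^+,j^-\notin A^*$ with
$$\pm r_{j^\pm}\ge(1-o_p(1))v_0\tau.\tag{5}$$
If $g\ge v_0\tau/2$, then $\sqrt{v_i\log n/n}=O(g)$ on $A^*$. With Proposition B.4(b), the node $i^*$ minimizing $r_i$ on $A^*$ then satisfies
$$r_{i^*}=g-v_0\tau_s+o_p(g).\tag{6}$$

(i) If $d_i>d_j$ and $\beta^m_i\ge\beta^m_j$, then $v\le1/4$ gives
$$u_i^m-u_j^m\ge\tfrac12(\beta^m_i-\beta^m_j)+\tfrac2{n'}(d_i-d_j)>0 .$$
Replacing the entries nearest to $\beta_0^m$ by $\beta_0^m$ keeps $\beta_i^{m+1}\ge\beta_j^{m+1}$. By induction, $d_i>d_j$ implies $u_i^m>u_j^m$ for all $m$. So if $d_{j^-}<d_i<d_{j^+}$, one of $j^\pm$ always has a larger score than $i$. It suffices to find such an $i$ in $A^*$. If $g\ge v_0\tau/2$, take $i^*$ and use (5) and (6). If $g<v_0\tau/2$, any fixed $i\in A^*$ works, because $r_i=g+o_p(v_0\tau)$.

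(ii) Let $S=(A^*\setminus\{i^*\})\cup\{j^+\}$. By (4), (5) and Lemma 1(a), $\min_{i\in S}|z_i|\ge(1-o_p(1))\tau$. By (4), (6) and $v_0\le1/4$, we have $2\max_{j\notin S}|r_j|\le(1-\eta+o_p(1))\tau$.

Start the algorithm at $\hat\beta(S)$ and its baseline. The gradient vanishes on $S$. By Proposition B.1(a) and (8), the scores are at least $|z_i|-2\varepsilon$ on $S$ and at most $2|r_j|+\varepsilon$ outside $S$. Since $\varepsilon=o(\tau)$, the set $S$ is selected. Steps 3 and 4 then return the starting point, by the likelihood equations.

(iii) Here $\max_j|z_j|=o(1)$, so the weights in (9) satisfy $\lambda_j^m=(2+o(1))v_0$ uniformly. The nodes of $A^*$ are active at every step. Iterating (9) from $x^0=0$ gives
$$\Big|x_i^m-z_i+z_i\prod_{l<m}(1-\lambda_i^l)\Big|\le\varepsilon,\qquad i\in A^*.$$
With Proposition B.1(a),
$$\|\beta^m-\hat\beta\|_\infty=\max_{i\in A^*}|z_i|\prod_{l<m}(1-\lambda_i^l)+O(\varepsilon).$$
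By (4), $\varepsilon=o(\min_{A^*}|z_i|)$. Each product equals $(1-2v_0)^{(1+o(1))m}$, which is $(1-2v_0)^m+o(1)$ uniformly in $m$. ∎

### A.4 Proof of Theorem 3.4

Write $\hat\beta=\hat\beta(A)$. The likelihood equations on $V(A)$ are $\Psi_i(\hat\beta)=l_i$ for $i\in A\cup\{0\}$, so the $l_i$ are finite. By Lemma 1(b), $l_i=\hat\beta_i+\hat\beta_0+h_i$ with $|h_i|\le\log(1+\hat\omega)$. Hence the starting point lies in the convex set $\mathcal B=\{\beta\in V(A):\|\beta-\hat\beta\|_\infty\le R\}$. On $\mathcal B$,
$$1+\omega(\beta-\beta_0\mathbf 1)\le e^{2R}(1+\hat\omega)=(1+\hat\omega)^4.$$

Let $\beta\in\mathcal B$ and $\Delta=\beta-\hat\beta$. Integrating along the segment from $\hat\beta$ to $\beta$ gives, for every node $i$,
$$\Psi_i(\beta)-\Psi_i(\hat\beta)=\sum_{k\ne i}c_{ik}(\Delta_i+\Delta_k),$$
where $c_{ik}$ is the average over the segment of $v(\beta_i+\beta_k)/\{n'v(\Psi_i(\beta))\}$. By Lemma 1, $\sum_kc_{ik}\le1$, and $c_{ik}\ge(1+\hat\omega)^{-4}/n'$ for $k\notin A$. Therefore
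$$a_i:=\sum_{k\notin A,\ k\ne i}c_{ik}\ \ge\ a:=(1-\alpha)(1+\hat\omega)^{-4}.$$

Fix $j\notin A$. After the baseline step, the baseline error is
$$\Delta_0'=\Big(1-a_j-\tfrac12\sum_{k\in A}c_{jk}\Big)\Delta_0-\tfrac12\sum_{k\in A}c_{jk}\Delta_k .$$
The bracket is nonnegative, so $|\Delta_0'|\le(1-a)\|\Delta\|_\infty$, and the new point is in $\mathcal B$. With the coefficients recomputed at this point, the error at $i\in A$ after the second step is
$$\Delta_i'=\Big(1-\sum_{k\ne i}c_{ik}\Big)\Delta_i-\sum_{k\in A\setminus\{i\}}c_{ik}\Delta_k-a_i\Delta_0' .$$
Hence $|\Delta_i'|\le(1-a_i)\|\Delta\|_\infty+a_i|\Delta_0'|\le(1-a^2)\|\Delta\|_\infty$. Since $1-a^2=\zeta_A$, the first claim follows.

If (1) has a solution, Lemma 2 gives one in $V(A)$ for some window $A$. The gradient there is orthogonal to $V(A)$. Taylor's formula and $v\le1/4$ give $\ell_n(\beta)-\ell_n(\hat\beta)\le\frac14n^2\|\beta-\hat\beta\|_\infty^2$ on $V(A)$. The output is feasible and has $\ell_n$ at most $\ell_n(\beta^{A,m})$. ∎

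### A.5 Proof of Theorem 3.5

For (i) and (ii), work on the events of Propositions B.4(a) and B.5.

(i) By Proposition B.1(a), every $\hat\beta(A)$ with $1\le|A|\le s$ exists and has
$$\hat\omega\le e^{2\varepsilon}\bar\omega+\alpha(e^{2\varepsilon}-1)\le2\bar\omega .$$
So $\zeta_A\le2\alpha+16\bar\omega\le\zeta_*$ for a suitable $C_0$.

(ii) Since $\zeta_*^m\le1/n$ and $R=o(1)$, each $\check\beta^m(k)$ is within one of the optimal value of (1) at level $k$. Let $\beta=\check\beta^m(k)$ with $k=s$ or $k=\hat k$, and let $A$ be its window. Then $\ell_n(\hat\beta(A))\le\ell_n(\beta)$.

We claim that $|z_i|<1$ for $i\in A^*\setminus A$. Otherwise, by Proposition B.1(b) with $a'=1$, freeing $i$ gains at least $nv_0/6$. There are two cases.

- If $k\ge s^*$, some $j\in A\setminus A^*$ can be dropped at cost $o(nv_0)$. This contradicts near-optimality at level $k$.
- If $k<s^*$, then $k=\hat k<s$. Passing to level $k+1$ raises the penalty by at most $K\log n=o(nv_0)$. This contradicts (2).

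The claim, Theorem 3.4 and Propositions B.1(a) and B.4(a) give $\|\beta-\beta^*\|_\infty\le2$. By Proposition B.5,
$$c\|\beta-\beta^*\|_v^2\le\ell_n(\beta)-\ell_n(\beta^*)+Ck\log(n/k)+Cs^*\log(n/s^*).$$
For $k=s$, the likelihood difference is at most one. For $k=\hat k$, comparison with level $s^*$ in (2) bounds it by $1+Ks^*\log(n/s^*)-Kk\log(n/k)$. Both bounds follow if $K_0$ is large enough.

(iii) For $n\ge4s$ there are $M$ binary vectors with $s$ ones, at pairwise Hamming distance more than $s/2$, with $\log M\ge0.233\,s\log(n/s)$ (Massart, 2007, Lemma 4.10). Multiply them by $\delta$, where $\delta^2=\log(n/s)/(50nv_0)\to0$, and use the results as values of $\theta$. They satisfy Condition 3.1.

If two of them differ by $\Delta$, the Kullback–Leibler divergence between the corresponding laws is at most
$$\tfrac12e^{2\delta}v_0\sum_{i<j}(\Delta_i+\Delta_j)^2\le e^{2\delta}nv_0\|\Delta\|_2^2\le0.08\,s\log(n/s).$$
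By Fano's inequality, for one of them $\|\bar\beta-\beta^*\|_2^2\ge s\delta^2/8$ with probability at least $1/2$. Finally $v_{\min}\ge e^{-\delta}v_0$. ∎

## B Proofs of lemmas and propositions

### B.1 Proofs of Lemmas 1 and 2

*Lemma 1.* Since $|v'|\le v$, the first inequality in (a) holds, and integration gives the second. The last assertion of (a) follows from the second inequality and $v\le\min(\sigma,1-\sigma)$.

For (b), $u\mapsto\sigma(t+\log u)$ is concave, so $e^h\le\frac1{n'}\sum_{k\ne j}e^{x_k}$ by Jensen's inequality. The identity $1-\sigma(t)=\sigma(-t)$ gives the same bound with $-h$ and $-x_k$. The inequality for $v$ is the concavity of $p(1-p)$. ∎

*Lemma 2.* The second sum in $\ell_n$ is invariant under permutations of $\beta$. By the rearrangement inequality, $\sum_id_i\beta_i$ is largest when $\beta$ is decreasing. After sorting, $n-s$ equal entries occupy positions $k+1,\dots,k+n-s$ for some $0\le k\le s$. ∎

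### B.2 Restricted fits

Assume (D). Let $J_j$ be the closed interval with endpoints $0$ and $z_j$. Write $x=\beta-\tilde b\mathbf 1$ and $f_A(x_A)=\frac12\operatorname{logit}p_A(\beta)-\tilde b$.

Suppose that $1\le|A|\le s$ and $\operatorname{dist}(x_i,J_i)\le\rho\le1$ for $i\in A$. Then
$$W:=\omega(x_A)\le e^\rho\bar\omega+\alpha(e^\rho-1)\le3\bar\omega+2\alpha\rho\le0.1.$$
Since $\sum_jr_j=0$,
$$N(N-1)(p_A-\tilde q)=-2n'\sum_{i\in A}r_i+\sum_{i,j\in A,\ i\ne j}\{\sigma(2\tilde b+x_i+x_j)-\tilde q\}.\tag{7}$$
By Lemma 1(a) and $N(N-1)\ge n'^2(1-\alpha)^2$,
$$|p_A-\tilde q|/\tilde v\le(1-\alpha)^{-2}\{2\bar\omega+W(2\alpha+W)\}\le3\bar\omega+W .$$
Hence $f_A$ is defined and the first bound in
$$|f_A(x_A)|\le6\bar\omega+2\alpha\rho,\qquad|h|\le H(\rho):=9\bar\omega+4\alpha\rho\tag{8}$$
holds. The second bound applies to the shift $h$ of Lemma 1(b), for any $t$ and $j$, provided also $|x_k|\le6\bar\omega+2\alpha\rho$ outside $A$. Indeed, then $e^{|h|}\le e^{6\bar\omega+2\alpha\rho}+W$. Note that $H(\varepsilon)<\varepsilon$.

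**Proposition B.1.** *Assume (D), and let $1\le|A|\le s$.*

*(a) $\hat\beta=\hat\beta(A)$ exists, $\hat\beta_0=\frac12\operatorname{logit}p_A(\hat\beta)$, $|\hat\beta_0-\tilde b|\le\varepsilon$, and $|\hat\beta_i-\tilde b-z_i|\le\varepsilon$ for $i\in A$.*

*(b) Let $j\in A$ and $a=|z_j|+2\varepsilon$. Replacing $\hat\beta_j$ by $\hat\beta_0$ raises $\ell_n$ by at most $\frac12n'\tilde va^2e^a$. Let $i\notin A$ and $2\varepsilon\le a'\le|z_i|$. With or without that replacement, a change of coordinate $i$ alone lowers $\ell_n$ by at least $\frac12n'\tilde v(a'-2\varepsilon)^2e^{-a'}$.*

*Proof.* (a) For $x_A$ in the box $\|x_A-z_A\|_\infty\le\varepsilon$, set $x_k=f_A(x_A)$ outside $A$. Let $h_i(x)$ be the shift of Lemma 1(b) for node $i$ and $t=2\tilde b+x_i$. By (8), the continuous map $x_A\mapsto(z_i-h_i(x))_{i\in A}$ sends the box into itself. By Brouwer's theorem it has a fixed point, at which $G_i=0$ for $i\in A$.

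The equation $\sigma(2\beta_0)=p_A(\beta)$ says that $\sum_{j\notin A}G_j=\sum_{i\in A}G_i$. So the gradient at this point is orthogonal to $V(A)$, and the point is $\hat\beta(A)$.

(b) In each move one centred coordinate $t$ varies and the others stay fixed. All shifts are at most $\varepsilon$, by (8).

In the first move, the derivative starts at zero and the distance is at most $a$. By Lemma 1, the second derivative is at most $n'\tilde ve^a$. This gives the first bound.

In the second move, suppose by symmetry that $z_i>0$. Increase $t$ from $\hat\beta_0-\tilde b\le\varepsilon$ to $a'-\varepsilon$. The derivative is at most $n'\{\sigma(2\tilde b+t+\varepsilon)-\sigma(2\tilde b+a')\}\le0$. On $[\varepsilon,a'-\varepsilon]$ it is at most $-n'\tilde ve^{-a'}(a'-\varepsilon-t)$. Integration gives the second bound. ∎

### B.3 The path of Algorithm 1

Put $x^m=\beta^m-\tilde b\mathbf 1$, $y^m=\beta_0^m-\tilde b$ and $\rho^m=\max_j\operatorname{dist}(x_j^m,J_j)$. For the default start, set $A^0=\emptyset$. By Lemma 1(b) and the mean value theorem,
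$$u_j^m-\tilde b=x_j^m+2\{\sigma(2\tilde b+z_j)-\sigma(2\tilde b+x_j^m+h_j^m)\}=(1-\lambda_j^m)x_j^m+\lambda_j^m(z_j-h_j^m),\tag{9}$$
where $\lambda_j^m\in(0,1/2]$ is a value of $2v$ between the two arguments of $\sigma$. Call the time $m$ *regular* if $\rho^m$, $|y^m|$, all $|h_j^m|$, and all $|x_j^m|$ with $j\notin A^m$ are at most $\varepsilon$.

**Proposition B.2.** *Assume (D). From the default start, the algorithm is well defined and all times are regular. If $\alpha\le\nu/50$, then from any start it is well defined and all sufficiently late times are regular. At a regular time,*
$$2|r_j|-3\varepsilon\le D_j^m\le|z_j|+2\varepsilon\ \text{ for all }j,\qquad D_j^m\le2|r_j|+3\varepsilon\ \text{ for }j\notin A^m.\tag{10}$$

*Proof.* The coordinate $x_j^{m+1}$ is either $y^m$ or the convex combination in (9). So if $|y^m|\le H$ and all $|h_j^m|\le H$, then
$$\rho^{m+1}-H\le(1-\min_j\lambda_j^m)(\rho^m-H)_+.\tag{11}$$
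Outside $A^m$, $x^m$ equals $y^{m-1}$. If $m\ge2$ and $\rho^{m-1},\rho^m\le\rho\le1$, then (8) allows $H=H(\rho)$. For the default start the same holds at $m=0,1$, since $x^0=0$ and $y^0=0$. Induction with $\rho=\varepsilon$ proves the first claim.

For an arbitrary start, bound the last sum in (7) by $s^2$. This gives
$$|p_A-\tilde q|\le(1-\alpha)^{-2}(2\tilde v\bar\omega+\alpha^2)\le0.05\,\tilde v .$$
So every step is defined, and $|y^m|\le0.05$ for $m\ge1$. For $m\ge2$, the average $\frac1{n'}\sum_{k\ne j}\sigma(\beta_j^m+\beta_k^m)$ is within $\alpha\le\nu/50$ of $\sigma(2\tilde b+x_j^m+y^{m-1})$. By Lemma 1(a), this difference can be absorbed by changing $z_j$ by at most $0.04$. Hence $u_j^m-\tilde b$ is a convex combination, with weights of the same kind as in (9), of $x_j^m$ and a point within $0.09$ of $z_j$.

Thus (11) holds with these weights and $H=0.09$. The path is therefore bounded, all weights stay away from zero, and $\rho_\infty:=\limsup_m\rho^m\le0.09$. For any $\rho\in(\rho_\infty,1]$, (11) eventually holds with $H=H(\rho)$, so $\rho_\infty\le H(\rho)$. Letting $\rho\downarrow\rho_\infty$ gives $\rho_\infty\le9\bar\omega/(1-4\alpha)<\varepsilon$. With (8), this proves the second claim.

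At a regular time, $u_j^m-\tilde b$ is within $\varepsilon$ of $J_j$, so $D_j^m\le|z_j|+2\varepsilon$. It is also within $\varepsilon/2$ of $T_j(x_j^m)$, where
$$T_j(x)=x+2\{\sigma(2\tilde b+z_j)-\sigma(2\tilde b+x)\}.$$
This function is increasing and 1-Lipschitz, and $T_j(0)=2r_j$. The other two bounds follow from $\operatorname{sign}(r_j)x_j^m\ge-\varepsilon$, and from $|x_j^m|\le\varepsilon$ outside $A^m$. ∎

**Proposition B.3.** *Assume (D). Suppose that all times $m\ge m_0\ge1$ are regular and have $A^m=S$. Then the inequality in (3) holds with $\hat\beta=\hat\beta(S)$ and*
$$\zeta=1-\lambda_-(1-2\kappa),\qquad\lambda_-=2(1-\alpha)e^{-2\varepsilon}\nu,\qquad\kappa=2(\alpha+4\bar\omega)^2 .$$
*If $\|z\|_\infty=O(1)$ and $\alpha\to0$, it holds in $\ell_2$ with some $\kappa=O(\alpha^2)$ and an extra factor $1+o(1)$.*

*Proof.* Put $E^m=(\beta^m-\hat\beta)_S$ and $e_m=\beta_0^m-\hat\beta_0$. On the box where $\operatorname{dist}(x_i,J_i)\le\varepsilon$ for $i\in S$, we have $W\le4\bar\omega$ and
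$$0\le\partial_if_S=\frac{\sum_{j\in S\setminus\{i\}}v(2\tilde b+x_i+x_j)}{N(N-1)\,p_S(1-p_S)}\le\frac{2e^{|x_i|}(\alpha+W)}{n'}.\tag{12}$$
These derivatives sum to at most $\kappa$. So $|e_m|\le\kappa\|E^m\|_\infty$ for $m\ge m_0$.

Since $G_i(\hat\beta)=0$ on $S$, the mean value theorem gives, for $m\ge m_0$,
$$E_i^{m+1}=E_i^m-\mu_i(E_i^m+e_{m-1})-\sum_{j\in S\setminus\{i\}}w_{ij}(E_i^m+E_j^m).\tag{13}$$
Here $w_{ij}=w_{ji}\ge0$ and $\mu_i+\sum_jw_{ij}\le1/2$. The coefficient $\mu_i$ is $2N/n'$ times a value of $v$ within $2\varepsilon$ of $2\tilde b+J_i$. Since $v$ is unimodal, $\mu_i\ge\lambda_-$. Therefore
$$|E_i^{m+1}|\le(1-\mu_i)\|E^m\|_\infty+\mu_i|e_{m-1}| .$$

In particular, $\|E^{m_0}\|_\infty$ and $\|E^{m_0+1}\|_\infty$ are at most $\|\beta^{m_0}-\hat\beta\|_\infty$. Suppose that $m>m_0$, $\|E^{m-1}\|_\infty\le B$ and $\|E^m\|_\infty\le\zeta B$. Since $\zeta\ge1/2>\kappa$,
$$\|E^{m+1}\|_\infty\le\{\zeta-\lambda_-(\zeta-\kappa)\}B\le\zeta^2B .$$
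Induction from $B=\|\beta^{m_0}-\hat\beta\|_\infty/\zeta$ bounds $E^{m+1}$ as claimed. Outside $S$, the error of $\beta^{m+1}$ is $|e_m|\le\kappa\|E^m\|_\infty$, which obeys the same bound.

For the $\ell_2$ statement, write (13) as $E^{m+1}=(I-M)E^m-e_{m-1}\mu$. The matrix $M$ is symmetric with $\lambda_-I\preceq M\preceq I$. For bounded $z$ we have $\mu_i=O(\lambda_-)$, and (12) gives $|e_m|=O(\alpha\sqrt s/n)\|E^m\|_2$. Hence
$$\|E^{m+1}\|_2\le(1-\lambda_-)\|E^m\|_2+O(\alpha^2)\lambda_-\|E^{m-1}\|_2\qquad(m>m_0),$$
and $\sqrt N|e_m|=o(1)\|E^m\|_2$ for $m\ge m_0$. Also $\|E^{m_0+1}\|_2\le\|\beta^{m_0}-\hat\beta\|_2$, because $0\preceq\nabla^2\ell_n\preceq\frac{n'}2I$ makes the gradient step nonexpansive. The same induction applies. ∎

### B.4 Degrees and likelihood under the model

**Proposition B.4.** *Assume Condition 3.1. The following hold with probability tending to one, with deterministic error bounds that are uniform over nodes.*

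*(a) Assumption (D) holds with $\bar\omega=C(\omega^*+\alpha\tau)$. Also $\tilde b-\beta_0^*=o(1)$ and $\|z-\theta\|_\infty=o(1)$, so that $\tilde v\sim v_0$ and $\nu\sim v_{\min}$. Moreover*
$$\max_{j\notin A^*}|z_j|\le(1+o(1))\tau+5\omega^*,\qquad r_j=q_j-q_0+\frac{\xi_j}{n'}+O\big((v_j+v_0)\omega^*\big)+o(v_0\tau).$$

*(b) If Condition 3.2 holds and $g\ge v_0\tau/2$, then $\varepsilon=o(g)$,*
$$\max_{j\notin A^*}|r_j|\le v_0\tau+o(g),\qquad\min_{i\in A^*}\operatorname{sign}(\theta_i)\,r_i\ge g-v_0\tau_s-o(g).$$

*Proof.* (a) By Lemma 1, $\mathbb Ed_j=n'\sigma(2\beta_0^*+\theta_j+h_j)$ with $e^{|h_j|}\le1+\omega^*$, and $\operatorname{Var}d_j\le n'v_j(1+\omega^*)$. For $t\le2\log n$, Bernstein's inequality and $nv_j\gg\log n$ give
$$|\xi_j|/n'\le(1+o(1))\sqrt{2v_jt/n}\quad\text{with probability at least }1-2e^{-t}.\tag{14}$$
Apply this to all nodes with $t=\log n+\log\log n$, and to the nodes of $A^*$ with $t=\log s+\log\log n$. The total failure probability is at most $4/\log n$.

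By Lemma 1(a), $|\mathbb E\tilde q-q_0|\le v_0(2\omega^*+\omega^{*2})$ and $\operatorname{Var}\tilde q=O(v_0/n^2)$. So $|\tilde q-q_0|\le v_0(3\omega^*+o(\tau))$ with probability tending to one. This proves the expansion of $r_j$. Lemma 1(a) also gives $|2\tilde b-2\beta_0^*|\le4\omega^*+o(\tau)$ and
$$|z_j-\theta_j|\le5\omega^*+(1+o(1))\tau\sqrt{v_0/v_j}+o(\tau)=o(1).$$
Finally, $e^{|z_j|}-1\le2(e^{|\theta_j|}-1)+2|z_j-\theta_j|$ and $\sqrt{v_0/v_j}\le e^{|\theta_j|}$. Summing over at most $s$ nodes gives $\omega(z_A)\le C(\omega^*+\alpha\tau)$.

(b) Lemma 1(a) gives $\omega^*\ge\alpha g/v_0$. Hence $\alpha=o(v_0)$ and $\bar\omega=o(g)$. The bound outside $A^*$ follows from (a) and (14).

For $i\in A^*$, put $g_i=|q_i-q_0|\ge g$. Then $v_i\le v_0+g_i$ and $ng_i\gg\log n$. By (14),
$$|\xi_i|/n'\le v_0\tau_s+o(v_0\tau)+o(g_i).$$
The expansion of $r_i$ finishes the proof. ∎

**Proposition B.5.** *Assume Condition 3.1. Put $X_i=\xi_i^2/(nv_i)$ and $X_0=(\sum_i\xi_i)^2/(n^2v_0)$. For large $n$ these have expectation at most $C$, and every $\beta\in V(A)$ with $|A|\le s$ and $\|\beta-\beta^*\|_\infty\le2$ satisfies*
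$$c\|\beta-\beta^*\|_v^2\le\ell_n(\beta)-\ell_n(\beta^*)+C\Big(X_0+\sum_{i\in A\cup A^*}X_i\Big).$$
*With probability tending to one, $X_0+\sum_{i\in A}X_i\le21|A|\log(n/|A|)$ for all $A$ with $1\le|A|\le s$.*

*Proof.* The expectations are bounded by the variance estimates in the preceding proof. Put $\Delta=\beta-\beta^*$ and $S=A\cup A^*$. Outside $S$, $\Delta$ equals a constant $\Delta_0$. Define
$$T^2=n\sum_{i\in S}v_i(\Delta_i+\Delta_0)^2+n^2v_0\Delta_0^2 .$$
By Taylor's formula and Lemma 1(a),
$$\ell_n(\beta)-\ell_n(\beta^*)+\xi^\top\Delta\ge\tfrac12e^{-4}\sum_{i<j}v(\beta_i^*+\beta_j^*)(\Delta_i+\Delta_j)^2\ge cT^2 .$$
The last step keeps only the pairs with an endpoint outside $S$, and uses $|S|=o(n)$.

Since $\sum_{i\in S}v_i\le v_0(2s+n'\omega^*)\le nv_0$, both $\|\Delta\|_v^2$ and $n\sum_{i\in S}v_i(\Delta_i-\Delta_0)^2$ are at most $CT^2$. By the Cauchy–Schwarz inequality,
$$\xi^\top\Delta=\sum_{i\in S}\xi_i(\Delta_i-\Delta_0)+\Delta_0\sum_{i=1}^n\xi_i\le CT\Big(X_0+\sum_{i\in S}X_i\Big)^{1/2}.$$
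Absorbing half of $cT^2$ gives the stated inequality.

For $0\le x\le nv_i$, Bernstein's inequality gives $P(|\xi_i|>x)\le2e^{-x^2/(5nv_i)}$. Hence $\mathbb E[e^{X_i/10};\,|\xi_i|\le nv_i]\le3$. By (14) and Markov's inequality, with probability tending to one,
$$\sum_{i=1}^ne^{X_i/10}\le n^2/s\qquad\text{and}\qquad X_0\le\log n .$$
For $|A|=k\le s$, Jensen's inequality then gives $\sum_{i\in A}X_i\le10k\log\{n^2/(sk)\}\le20k\log(n/k)$. Since $\log n\le k\log(n/k)$, the last claim follows. ∎
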